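# WORST–CASE LOCAL RATE OF THE EXTENDED DAI–LIAO METHOD: ACCELERATION BY A CONSTANT SHIFT

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extended Dai–Liao conjugate gradient method adds a shift $C\|g_k\|^rs_k$ to the secant equation in order to converge on nonconvex functions. We study the effect of the shift on the worst–case asymptotic rate at a minimizer whose Hessian has its spectrum in $[\lambda,L]$, with $\kappa=L/\lambda$ large. The line search is asymptotically exact and there are no restarts. For $r>0$ the worst case is of order $\kappa$ iterations per digit, as for steepest descent. We prove that for $r=0$ it is $O(L/\sqrt{\lambda C}+\sqrt{LC}/\lambda)$ in every dimension, which is $O(\kappa^{3/4})$ at $C=\sqrt{\lambda L}$. This order is exact for $\sqrt{\lambda L}\le C\le L$. For $\lambda\ll C\ll\lambda\kappa^{1/10}$ we also find the leading constant. For spectra clustered at the two ends of $[\lambda,L]$ we find the exact order for every $C$, and its least value is $\kappa^{2/3}$.

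## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be a smooth function to be minimized. A conjugate gradient (CG) method for this problem has the form

$$x_{k+1}=x_k+s_k,\quad s_k=\alpha_kd_k,\qquad d_0=-g_0,\quad d_{k+1}=-g_{k+1}+\beta_kd_k,\tag{1.1}$$

where $g_k=\nabla f(x_k)$ and $\alpha_k>0$ comes from a line search. Put $y_k=g_{k+1}-g_k$. Hestenes and Stiefel ([8]) determined $\beta_k$ from the condition $d_{k+1}^Ty_k=0$. Dai and Liao ([5]) used the secant equation to adapt this condition to inexact line searches. The methods of Hager and Zhang ([7]) and of Dai and Kou ([4]) belong to their family.

Li and Fukushima ([11]) found that adding $C\|g_k\|^rs_k$ to $y_k$ makes the BFGS method convergent without convexity. Zhou and Zhang ([13]) carried this device over to the Dai–Liao method. Arazm, Babaie–Kafaki and Ghanbari ([1]) combined it with a correction that uses function values. Their extended Dai–Liao (EDL) method is (1.1) with

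$$\beta_k=\frac{g_{k+1}^Tz_k-t_kg_{k+1}^Ts_k}{d_k^Tz_k},\qquad z_k=y_k+\xi\frac{\max\{\theta_k,0\}}{\|s_k\|^2}s_k+C\|g_k\|^rs_k,\tag{1.2}$$

where $\theta_k=2(f(x_k)-f(x_{k+1}))+s_k^T(g_k+g_{k+1})$ and $\xi,C,r\ge0$. We take $t_k$ to be a nonnegative constant, or $t_k=\rho\|z_k\|^2/s_k^Tz_k$ with a constant $\rho>1/4$.

The value $r=0$ is admitted in [1], but the experiments there use $r=3$ near the solution. There is an evident reason to let the shift vanish. For $r=0$ the secant equation approximates the wrong matrix $\nabla^2f+CI$, and finite termination on quadratics is lost. We ask what such a permanent shift does to the rate of convergence. In the worst case, it turns out to improve the rate by a power of the condition number.

The closest earlier results concern unshifted methods. Periodic restarts give $n$–step quadratic convergence (Cohen, [2]). Without restarts, the method approaches the minimizer with a direction that need not be the steepest descent direction. Crowder and Wolfe ([3]) and Powell ([12]) showed that convergence is then usually only linear, even on a quadratic.

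More recently, Das Gupta et al. ([6]) gave smooth strongly convex examples on which two classical CG methods do no better than steepest descent. Kuruzov et al. ([10]) showed that even exact minimization over the plane of the gradient and the last step is not uniformly accelerated, including on functions that are quadratic near the minimizer. The optimal order $\sqrt\kappa$ can be obtained by adding progress tests, restarts and accelerated gradient steps (Karimi and Vavasis, [9]). Here nothing is added to (1.1)–(1.2). We know of no earlier bound for this method that is of smaller order than the steepest descent bound.

Suppose that the iterates converge to a minimizer at which the Hessian has its spectrum in $[\lambda,L]$, that $\kappa=L/\lambda$ is large, and that the line search is asymptotically exact. Let $\mathcal N$ be the worst–case asymptotic number of iterations that divide the error by $e$. For $r>0$ or $C=0$, $\mathcal N$ is of order $\kappa$. Our main result is that, for $r=0$ and $\lambda\le C\le L$,

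$$c^{-1}\left(\frac LC+\frac{\sqrt{LC}}\lambda\right)\le\mathcal N\le c\left(\frac L{\sqrt{\lambda C}}+\frac{\sqrt{LC}}\lambda\right),\tag{1.3}$$

with an absolute constant $c$. Hence every shift with $\lambda\ll C\ll L$ gives $\mathcal N=o(\kappa)$. We also show that the left side of (1.3) is the exact order in three cases:

- when $C\ge\sqrt{\lambda L}$;
- when $\lambda\ll C\ll\lambda\kappa^{1/10}$, where in fact $\mathcal N\sim L/(2C)$;
- for all $C\in[\lambda,L]$, when the spectrum is restricted to $[\lambda,K\lambda]\cup[L/K,L]$ with a fixed, sufficiently large $K$.

Section 2 treats quadratic functions with an arbitrary first direction. Section 3 transfers the estimates to general functions. Section 4 constructs the examples that give the lower bounds, and Section 5 states what remains open.

## 2. The shifted conjugacy condition on quadratics

Throughout, $c$ denotes an absolute positive constant and $c_K$ a constant depending only on $K$. Their values may change from line to line. We write $a\asymp b$ if $a/b$ lies between two absolute positive constants.

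Let $A$ be symmetric with spectrum in $[\lambda,1]$, $\lambda>0$, and let $g_k=Ax_k$. A *model sequence with shifts $\mu_k\ge0$* is generated by the recurrences in (1.1) from an arbitrary $x_0$ and an *arbitrary* $d_0\ne0$, with

$$\alpha_k=-\frac{g_k^Td_k}{d_k^TAd_k},\qquad\beta_k=\frac{g_{k+1}^TAd_k}{d_k^T(A+\mu_kI)d_k}.$$

Here $\alpha_0$ may have either sign, and if some $x_k$ is zero, all later iterates are taken to be zero. These formulas are equivalent to

$$g_{k+1}^Td_k=0,\qquad d_{k+1}^T(A+\mu_kI)d_k=0.\tag{2.1}$$

On a quadratic we have $\theta_k=0$. So the EDL method with exact line search generates a model sequence with $\mu_k=C\|g_k\|^r$.

Put $E_k=x_k^TAx_k$ and $\Delta_k=E_k-E_{k+1}\ge0$. For $k\ge1$ with $x_k\ne0$ we have $g_k^Td_k=-\|g_k\|^2$, and we define

$$\tau_k=\frac1{\|d_k\|},\quad v_k=\tau_kd_k,\quad h_k=\|s_k\|,\quad b_k=-g_k^Tv_k,\quad m_k=v_k^TAv_k,$$

$$T_k=\frac{\|d_k\|^2}{\|g_k\|^2}=\frac1{b_k\tau_k}\ge1,\qquad\sigma_k=\sqrt{1-b_k\tau_k}.$$

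Since the line search is exact,

$$b_k=m_kh_k,\qquad\Delta_k=b_kh_k=\alpha_k\|g_k\|^2,\qquad\alpha_k=h_k\tau_k=\frac1{m_kT_k}.\tag{2.2}$$

The first lemma shows that the shift makes successive gradients form an obtuse angle. This bounds the angle between $d_k$ and $-g_k$.

**LEMMA 2.1.** *Let $k\ge1$ and $x_k\ne0$. Then*

$$g_{k+1}^Tg_k=-\mu_{k-1}\alpha_k(\|d_k\|^2-\|g_k\|^2),\tag{2.3}$$

$$\mu_{k-1}(T_k-1)\le\alpha_k^{-1/2}-\alpha_k^{-1},\qquad1\le\alpha_k\le1/\lambda,\qquad\Delta_k\ge\|g_k\|^2\ge\lambda E_k.\tag{2.4}$$

*If also $x_{k+1}\ne0$, then $\beta_k>0$ and*

$$v_{k+1}=\sigma_{k+1}v_k-\tau_{k+1}g_{k+1},\qquad b_{k+1}\le\sigma_{k+1}(b_k+\mu_kh_k).\tag{2.5}$$

PROOF. From $g_k=\beta_{k-1}d_{k-1}-d_k$ and the first equation of (2.1),

$$g_{k+1}^Tg_k=\beta_{k-1}g_{k+1}^Td_{k-1}=\alpha_k\beta_{k-1}d_k^TAd_{k-1}.$$

Also $\beta_{k-1}d_k^Td_{k-1}=\|d_k\|^2-\|g_k\|^2$. Therefore

$$g_{k+1}^Tg_k+\mu_{k-1}\alpha_k(\|d_k\|^2-\|g_k\|^2)=\alpha_k\beta_{k-1}d_k^T(A+\mu_{k-1}I)d_{k-1},\tag{2.6}$$

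and (2.3) follows from the second equation of (2.1).

Since $\|y_k\|^2\le s_k^TAs_k=\Delta_k$, (2.3) gives

$$\Delta_k\big(\alpha_k^{-1}+\mu_{k-1}(T_k-1)\big)=-y_k^Tg_k\le\sqrt{\Delta_k}\,\|g_k\|=\Delta_k\alpha_k^{-1/2}.$$

This is the first inequality of (2.4), and it implies $\alpha_k\ge1$. The rest of (2.4) follows from (2.2).

Finally, (2.3) gives $g_{k+1}^Ty_k\ge\|g_{k+1}\|^2$, so

$$\beta_k\|d_k\|=\frac{g_{k+1}^Ty_k}{b_k+\mu_kh_k}\ge\frac{\|g_{k+1}\|^2}{b_k+\mu_kh_k}>0.$$

As $g_{k+1}\perp v_k$, we have $\tau_{k+1}\beta_k\|d_k\|=\sigma_{k+1}$, which proves (2.5). □

For the rest of this section the shift is a constant $\mu\in(0,1]$, and

$$M=\lambda^{-1/2}+\mu^{-1}.$$

By (2.4), $\sqrt{\alpha_k}\,T_k\le M$. Hence $h_k/\tau_k=\alpha_kT_k^2b_k^2\le M^2b_k^2$. If $h_k>\eta^2\tau_k$ for some $\eta>0$, it follows that $b_k>\eta/M$. Since $h_k=\Delta_k/b_k$, we obtain

$$h_k\le\eta^2\tau_k+M\Delta_k/\eta\qquad\text{for all }\eta>0.\tag{2.7}$$

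The next lemma is our main tool for counting iterations. We write $\ell^+=\max\{\ell,0\}$.

**LEMMA 2.2.** *Let $N\ge1$, $K\ge1$, $x_{N+1}\ne0$ and $\sum_{k=1}^N\Delta_k\le1$. Suppose that numbers $\ell_1,\dots,\ell_{N+1}\in[-\bar\ell,\bar\ell]$ satisfy*

$$\ell_{k+1}\ge\sigma_{k+1}(\ell_k-Kh_k)+\tau_{k+1},\qquad k=1,\dots,N.\tag{2.8}$$

*Then*

$$N\le c_K\Big(M+\bar\ell+\sqrt\mu\sum_{k=1}^Nh_k\ell_k^+\Big).$$

PROOF. Put $\ell_*=\mu^{-1/2}$, $\Lambda(\ell)=\max\{\ell,\ell_*\}$ and

$$u(\ell)=\begin{cases}1/\ell,&\ell\ge\ell_*,\\ \ell_*^{-1}\exp(1-\ell/\ell_*),&\ell<\ell_*.\end{cases}$$

Then $u$ is continuously differentiable, $u'=-u/\Lambda$, and $\ell u\le1\le\Lambda u$. We write $\Lambda_k=\Lambda(\ell_k)$ and follow the potential

$$W_k=b_k+u(\ell_k).$$

Fix $2\le k\le N+1$. For $p\in[\sigma_k,1]$ define

$$b(p)=\frac{b_k}p,\qquad\ell(p)=\frac1p\Big(\ell_k-\frac{1-p^2}{b_k}\Big),\qquad W(p)=b(p)+u(\ell(p)).$$

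Then $b'=-b^2/b_k$ and $\ell'=(2-b\ell)/b_k$, so

$$-b_kW'-\frac W\Lambda=b^2-\frac{b(1+\ell u)}\Lambda+\frac u\Lambda\ge\Big(b-\frac1\Lambda\Big)^2\ge0.$$

Moreover $\Lambda(\ell(p))\le\Lambda_k/p$ and $W(1)=W_k$. Integration gives

$$\ln\frac{W(\sigma_k)}{W_k}\ge\int_{\sigma_k}^1\frac{p\,dp}{b_k\Lambda_k}=\frac{\tau_k}{2\Lambda_k}.\tag{2.9}$$

By (2.5) and (2.8),

$$b(\sigma_k)\le b_{k-1}+\mu h_{k-1},\qquad\ell(\sigma_k)=\frac{\ell_k-\tau_k}{\sigma_k}\ge\ell_{k-1}-Kh_{k-1}.$$

Let $q=\mu h_{k-1}\Lambda_{k-1}$. Then $\mu h_{k-1}\le q\,u(\ell_{k-1})$. Since $|(\ln u)'|\le1/\ell_*\le\mu\Lambda_{k-1}$, we also have $u(\ell_{k-1}-Kh_{k-1})\le e^{Kq}u(\ell_{k-1})$. As $u$ is decreasing,

$$W(\sigma_k)\le b_{k-1}+(q+e^{Kq})u(\ell_{k-1})\le e^{(K+1)q}W_{k-1}.\tag{2.10}$$

From $\Delta_1\le1$ and (2.2) we get $b_1\le1$ and $h_1\le\lambda^{-1/2}\le M$. In particular,

$$\frac{W_1}{W_{N+1}}\le\frac{1+u(-\bar\ell)}{u(\bar\ell)}\le(1+\ell_*)e^{2\bar\ell/\ell_*},$$

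so that $\ell_*\ln(W_1/W_{N+1})\le M+2\bar\ell$. Now define

$$X=\ell_*\sum_{k=2}^N\frac{\tau_k}{\Lambda_k},\qquad Y=\frac1{\ell_*}\sum_{k=1}^Nh_k\Lambda_k,\qquad S=\sqrt\mu\sum_{k=1}^Nh_k\ell_k^+.$$

Summing (2.9) over $k$ and using (2.10), we obtain

$$X\le2(K+1)Y+2M+4\bar\ell.$$

Applying (2.7) to the indices $k\ge2$ with $\ell_k<\ell_*$, we obtain

$$Y\le S+\sum_{k\le N:\ \ell_k<\ell_*}h_k\le S+M+\eta^2X+M/\eta.$$

With $\eta^2=1/(4K+4)$, these two inequalities give $X+Y\le c_K(M+\bar\ell+S)$. On the other hand, (2.2) and (2.4) give

$$X+Y\ge2\sum_{k=2}^N\sqrt{h_k\tau_k}\ge2(N-1).$$

Since $M\ge1$, the lemma follows. □

**THEOREM 2.3.** *For a model sequence with constant shift $\mu$, the following hold in every dimension.*

*(i) If $\lambda\le\mu\le1$ and $E_{N+1}\ge E_1/2>0$, then*

$$N\le c\Big(\frac1{\sqrt{\lambda\mu}}+\frac{\sqrt\mu}\lambda\Big).$$

*(ii) Let $K\ge1$ and $\lambda\le\mu\le1$, and let the spectrum of $A$ lie in $[\lambda,K\lambda]\cup[1/K,1]$. If $E_{N+2}\ge\big(1-\frac1{2K+2}\big)E_1>0$, then*

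$$N\le c_K\Big(\frac1\mu+\frac{\sqrt\mu}\lambda\Big).$$

*(iii) Fix $\varepsilon\in(0,1/8]$, and let $\lambda\to0$ and $0<\mu=o(\lambda^{9/10})$. If $E_{N+1}\ge(1-\varepsilon)E_1>0$, then, uniformly over all model sequences,*

$$N\le\frac{\varepsilon+16\varepsilon^2+o(1)}{4\mu}.$$

PROOF. A positive multiple of a model sequence is a model sequence, so we may normalize $E_1$.

(i) Take $E_1=2$, and put

$$\ell_k=-x_k^Tv_k,\qquad\tilde\ell_k=-x_{k+1}^Tv_k=\ell_k-h_k.$$

Both have modulus at most $\bar\ell=\sqrt{2/\lambda}$. By (2.5),

$$\ell_{k+1}=\sigma_{k+1}\tilde\ell_k+\tau_{k+1}E_{k+1}.\tag{2.11}$$

Hence (2.8) holds with $K=1$, and it remains to estimate $\sum h_k\ell_k^+$.

Let $e_k=(-\tilde\ell_k)^+$ and $\mathcal J=\{1\le k\le N:\tilde\ell_k<0\}$. For $k\in\mathcal J$ with $k\ge2$, (2.11) and (2.7) with $\eta=1/2$ give

$$e_k-e_{k-1}\le h_k-\tau_k\le-h_k+4M\Delta_k.$$

For $k\notin\mathcal J$ we have $e_k=0\le e_{k-1}$. Therefore $\sum_{k\in\mathcal J}h_k\le h_1+e_1+4M\le7M$.

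Next, $\|x_k\|^2-\|x_{k+1}\|^2=h_k(\ell_k+\tilde\ell_k)$. This is at least $h_k\ell_k^+$ for $k\notin\mathcal J$, and at least $h_k\ell_k^+-2h_k\bar\ell$ for $k\in\mathcal J$. Thus

$$\sum_{k=1}^Nh_k\ell_k^+\le2/\lambda+14M\bar\ell.$$

As $\mu\ge\lambda$, Lemma 2.2 gives $N\le cM\sqrt{\mu/\lambda}$, which is the assertion.

(ii) Again take $E_1=2$. Let $P$ be the spectral projector of $A$ for the eigenvalues not exceeding $K\lambda$, and let $Q=I-P$. For $1\le k\le N+1$,

$$x_k^TAQx_k\le K\|g_k\|^2\le K\Delta_k\le\frac K{K+1}.$$

Hence $x_k^TAPx_k\ge1$, and so $\lambda\le\|Pg_k\|^2\le2K\lambda$.

This time put $\ell_k=-g_k^TPv_k/\lambda$, so that $|\ell_k|\le\sqrt{2K/\lambda}$. By (2.5),

$$\ell_{k+1}=\sigma_{k+1}\Big(\ell_k-h_k\frac{v_k^TAPv_k}\lambda\Big)+\tau_{k+1}\frac{\|Pg_{k+1}\|^2}\lambda,$$

which implies (2.8). We also have $\|Qv_k\|^2\le Km_k$ and $m_k\|g_k\|^2=b_k^2/\alpha_k\le b_k^2$. Therefore

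$$\lambda\ell_k=b_k+g_k^TQv_k\le(1+\sqrt K)b_k.$$

Since $\sum b_kh_k\le1$, it follows that $\sum h_k\ell_k^+\le(1+\sqrt K)/\lambda$. Lemma 2.2 and the inequality $\lambda^{-1/2}\le\sqrt\mu/\lambda$ complete the proof of (ii).

(iii) Take $E_1=1$. All sums below run over $2\le k\le N$. Put $\delta=\mu/\sqrt\lambda=o(1)$ and $\omega_k=(1+\delta)\sqrt{\alpha_k}>1$. By (2.4), $\mu\alpha_kT_k\le\omega_k-1$. Since $h_k^2=\alpha_kT_k\Delta_k$,

$$\frac{\Delta_k}\mu\ge\frac{h_k^2}{\omega_k-1}.\tag{2.12}$$

For $h>0$ and $\omega>1$ we have the identity

$$\frac{h^2}{\omega-1}+\frac{2\omega^2}h-2h-4=\frac{(h-2\omega+2)^2}{\omega-1}+\frac{2(h-\omega)^2}h.$$

Its right side is nonnegative, and $\omega_k^2/h_k=(1+\delta)^2\tau_k$. Summing (2.12), we get

$$4(N-1)\le\frac\varepsilon\mu+2(1+\delta)^2\sum\tau_k-2\sum h_k.\tag{2.13}$$

To compare the two sums, use $\ell_k$ and $\tilde\ell_k$ from part (i). They now have modulus at most $\lambda^{-1/2}$. Since $1-\sigma_k\le b_k\tau_k$, summation of (2.11) yields

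$$(1-\varepsilon)\sum\tau_k\le\sum h_k+\lambda^{-1/2}\Big(2+\sum b_k\tau_k\Big).\tag{2.14}$$

Let $b_*=\varepsilon\sqrt\lambda$ and $\hat b_k=\max\{b_k,b_*\}$. The indices with $b_k\le b_*$ contribute at most $\varepsilon\sum\tau_k$ to the last term of (2.14), and they satisfy $\ln(\hat b_{k-1}/\hat b_k)\ge0$. If $b_k>b_*$, then (2.5) gives

$$b_k\tau_k\le-2\ln\sigma_k\le2\ln\frac{\hat b_{k-1}}{\hat b_k}+2q_k,\qquad q_k=\frac{\mu h_{k-1}}{b_*}.$$

It also shows that $b_{k-1}\ge b_*/2$ or $q_k\ge1/2$.

In the first case, $q_k\le2\mu\Delta_{k-1}/b_*^2$. In the second case we use (2.12), together with $\delta\le1$ and $\alpha_{k-1}=\Delta_{k-1}/\|g_{k-1}\|^2\le2\Delta_{k-1}/\lambda$. This gives

$$q_k^2\le3\varepsilon^{-2}\mu(\Delta_{k-1}/\lambda)^{3/2},\qquad q_k\le2^{1/3}q_k^{4/3}.$$

In both cases $q_k\le c\,\varepsilon^{-2}\mu^{2/3}\Delta_{k-1}/\lambda$. The logarithms telescope, so

$$\lambda^{-1/2}\Big(2+\sum_{b_k>b_*}b_k\tau_k\Big)\le\frac{2+2\ln(1/b_*)}{\sqrt\lambda}+\frac{c\,\mu^{2/3}}{\varepsilon\lambda^{3/2}}=o(1/\mu).$$

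The last step is where $\mu=o(\lambda^{9/10})$ is needed. Thus (2.14) becomes

$$(1-2\varepsilon)\sum\tau_k\le\sum h_k+o(1/\mu).\tag{2.15}$$

By (2.7), $\sum h_k\le\frac14\sum\tau_k+2\varepsilon(1+\delta)/\mu$. Since $\varepsilon\le1/8$, (2.15) then gives $\sum\tau_k\le(4\varepsilon+o(1))/\mu$. Inserting this bound and (2.15) into (2.13) proves (iii). □

## 3. Local Rate of Convergence

We return to general functions, and consider infinite runs of (1.1)–(1.2) under the following assumptions.

**Assumption A1:** The iterates converge to a stationary point $x^*$, $f$ is twice continuously differentiable near $x^*$, and the spectrum of $A=\nabla^2f(x^*)$ lies in $[\lambda,L]$, where $\lambda>0$.

**Assumption A2:** Each $d_k$ is a descent direction, and the line search is asymptotically exact, that is, $g_{k+1}^Td_k/g_k^Td_k\to0$.

The *factor* of a run is $\varrho=\limsup_k\|x_k-x^*\|^{1/k}$. For fixed $\lambda$, $L$ and parameters of the method, define

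$$\mathcal N=\sup\frac1{\ln(1/\varrho)},$$

where the supremum is over all dimensions, functions and runs satisfying A1 and A2. Let $\mathcal N_K\le\mathcal N$ be the same supremum restricted to Hessians whose spectrum also lies in $[\lambda,K\lambda]\cup[L/K,L]$.

The iterates are unchanged if $f$, $C$ and $t_k$ are replaced by $f/L$, $CL^{r-1}$ and $t_k/L$. So in all proofs we take $L=1$ and $x^*=0$.

**LEMMA 3.1.** *Suppose that A1 and A2 hold. Let $\mu=C$ if $r=0$, and $\mu=0$ if $r>0$. Let $p\ge1$ be an integer and $\varepsilon\in(0,1]$. If every model sequence with matrix $A$ and constant shift $\mu$ satisfies $E_p\le(1-\varepsilon)E_0$, then $1/\ln(1/\varrho)\le2p/\varepsilon$.*

PROOF. We use the notation $v_k$, $h_k$ and $E_k=x_k^TAx_k$ for the run. By continuity of the Hessian,

$$g_k=Ax_k+o(\|x_k\|),\qquad y_k=As_k+o(h_k),\qquad\theta_k=o(h_k^2).$$

Hence $z_k/h_k=(A+\mu I)v_k+o(1)$, and $t_k$ is bounded. By A2, $g_{k+1}^Tv_k=o(\|x_k\|)$ and $y_k^Tv_k=-(1+o(1))g_k^Tv_k$. Consequently,

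$$x_{k+1}=x_k-\frac{x_k^TAv_k}{v_k^TAv_k}v_k+o(\|x_k\|),\qquad d_{k+1}=-Ax_{k+1}+\frac{x_{k+1}^TA^2v_k}{v_k^T(A+\mu I)v_k}v_k+o(\|x_k\|).\tag{3.1}$$

In particular, $E_{k+1}\le(1+o(1))E_k$.

Suppose that $E_{k+p}/E_k$ tends to a limit greater than $1-\varepsilon$ along a subsequence. Along it, all the ratios $E_{k+i}/E_k$ with $i\le p$ stay bounded away from zero. After passing to a further subsequence, $x_k/\|x_k\|\to\bar x_0$ and $v_k\to\bar d_0$.

Let $(\bar x_i,\bar d_i)$ be the model sequence with this start. By (3.1) and induction on $i$, we have $(x_{k+i},d_{k+i})/\|x_k\|\to(\bar x_i,\bar d_i)$ for $1\le i\le p$. The induction continues because $\|\bar d_i\|\ge\|A\bar x_i\|>0$, so that $v_{k+i}$ also converges. This model sequence contradicts the hypothesis.

Therefore $\limsup E_{k+p}/E_k\le1-\varepsilon$, and $\varrho\le(1-\varepsilon)^{1/(2p)}$. □

**THEOREM 3.2.** *For all parameters of the EDL method, $\mathcal N\le4\kappa$. If $r=0$ and $C>0$, then*

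$$\mathcal N\le c\left(\frac L{\sqrt{\lambda C}}+\frac{\sqrt{LC}}\lambda\right),\qquad\mathcal N_K\le c_K\left(\frac LC+\frac{\sqrt{LC}}\lambda\right).$$

*If moreover $\kappa\to\infty$ and $C=o(\lambda\kappa^{1/10})$, then $\mathcal N\le(1+o(1))L/(2C)$.*

PROOF. By (2.4), every model sequence satisfies $E_2\le(1-\lambda)E_0$. Lemma 3.1 then gives $\mathcal N\le4\kappa$. This also proves the two displayed bounds when $C\notin[\lambda,L]$.

For $C\in[\lambda,L]$, those bounds follow from Lemma 3.1 and parts (i) and (ii) of Theorem 2.3. Finally, part (iii) gives $\mathcal N\le(1+16\varepsilon+o(1))L/(2C)$ for every fixed $\varepsilon\in(0,1/8]$, and $\varepsilon$ is arbitrary. □

**REMARK 3.3.** The choice $r=0$ retains global convergence. Suppose that the level set is bounded, the gradient is Lipschitz on a convex neighborhood of it, the steps satisfy the Wolfe conditions, and $t_k=\rho\|z_k\|^2/s_k^Tz_k$. Then $s_k^Tz_k\ge C\|s_k\|^2$, and $\|z_k\|=O(\|s_k\|)$ by [1, (3.8)]. So $t_k$ is bounded when $C>0$. Theorems 2.1 and 3.2 of [1] then give sufficient descent and $\liminf\|g_k\|=0$ without convexity.

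## 4. Worst–Case Examples

The EDL method starts with $d_0=-g_0$, while a model sequence need not. We first show that this makes no difference to the worst case.

**LEMMA 4.1.** *Consider a nonterminating model sequence with $\beta_0>0$ and $\mu_k=C\|g_k\|^r$ for $k\ge1$. There is a $C^\infty$ function $f$, equal to $q(x)=\frac12x^TAx$ outside a small closed ball not containing $0$, on which the EDL method with exact line search generates $x_1,x_2,\dots$ from a suitable starting point.*

PROOF. Let $v=d_0/\|d_0\|$, $m=v^TAv$ and $\hat x=x_1-hv$, where $h>0$. Since $g_1\perp v$, we have $q(\hat x)>q(x_1)$ and $A\hat x=-mhv+w$ with $w\perp v$. Put

$$f(x)=q(x)-\varphi(x)\,w^T(x-\hat x).$$

Here $\varphi$ is smooth, takes values in $[0,1]$, and equals $1$ near $\hat x$. Its support lies in a closed ball about $\hat x$ so small that both $f$ and $q$ exceed $q(x_1)$ on it.

Then $\nabla f(\hat x)=-mhv$, and $f=q$ on the line through $\hat x$ with direction $v$. So the first step from $\hat x$ leads to $x_1$, with $\theta_0=0$. By (1.2), the next direction is

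$$-g_1+\frac{\|g_1\|^2}{mh+Cm^rh^{r+1}}\,v.$$

This equals $d_1$ for a suitable $h>0$. On each later search line, $f$ and $q$ have the same unique global minimizer, and they agree near it. So the run follows the model sequence. □

These functions have bounded level sets and Lipschitz gradients. By Lemma 2.1, the condition $\beta_0>0$ can always be arranged by dropping one term. It therefore suffices to construct slow model sequences. We give one for small shifts, one for large shifts and one for intermediate shifts.

**LEMMA 4.2.** *Let $\mu\ge0$ and $2\lambda+\mu\le\sqrt\lambda$. Let $m$ be the positive root of $m(1+m+\mu)=2\lambda+\mu$. For $A=\operatorname{diag}(\lambda,\lambda,1)$ there is a model sequence with shift $\mu$ such that $m_k=m$ and $E_k=\varrho^{2k}E_0>0$, where $\varrho=(1-m)/(1+m)$.*

PROOF. We use a spiral in three variables, in the manner of the unshifted example of [3]. Note that $\lambda<m\le2\lambda+\mu\le\sqrt\lambda$. Put $\beta=\varrho^2$ and $\alpha=(1+\varrho)^2$. Then $\alpha m=1-\beta$ and

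$$(1-\varrho)^2=\alpha m^2\le\alpha\lambda\le(1+\varrho)^2.$$

Hence the equation $\zeta^2-(1+\beta-\alpha\lambda)\zeta+\beta=0$ has a complex root $\zeta$ with $|\zeta|=\varrho$. Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$, and for $k\in\mathbb Z$ set

$$d_k=\frac{\big(\sqrt{1-m}\,\zeta^k,\ \sqrt{m-\lambda}\,(-\varrho)^k\big)}{\sqrt{1-\lambda}},\qquad g_{k+1}=\beta d_k-d_{k+1},\qquad x_k=A^{-1}g_k.$$

With $H=(1+\beta)I-\alpha A$ we have $d_{k+1}+\beta d_{k-1}=Hd_k$. This says that $x_{k+1}=x_k+\alpha d_k$.

Each step multiplies all these vectors by $\varrho$ times an orthogonal matrix commuting with $A$. So it suffices to check (2.1) for $k=0$. We have

$$\|d_0\|=1,\qquad d_0^TAd_0=m,\qquad d_0^TA^2d_0=m-\lambda(1-m),$$

and $d_1^TA^jd_0=\frac12d_0^TA^jHd_0$ for $j=0,1$. Therefore $d_1^Td_0=\beta$, which gives $g_1^Td_0=0$. Also

$$d_1^T(A+\mu I)d_0=\frac{1-m}{(1+m)^2}\big(2\lambda+\mu-m(1+m+\mu)\big)=0.\qquad\square$$

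**LEMMA 4.3.** *Let $\mu>0$ and $\lambda<1$. For $A=\operatorname{diag}(\lambda,1)$ there is a model sequence with shift $\mu$ and factor $(1-m)/(1+m)$, where $m=\lambda(1+\mu)/(\lambda+\mu)$.*

PROOF. The vectors $w_\pm=(\sqrt{1+\mu},\pm\sqrt{\lambda+\mu})$ are conjugate with respect to $A+\mu I$. Take $d_0=w_+$ and any $x_0$ that is not a multiple of it. By (2.1), the search directions are alternately parallel to $w_+$ and $w_-$.

Each step after the first multiplies $\sqrt{E_k}$ by the modulus of the cosine of the angle between $w_+$ and $w_-$ in the $A$ inner product. This modulus is $(1-m)/(1+m)$. □

**LEMMA 4.4.** *There are absolute constants $c_0>0$ and $K_0\ge1$ with the following property. If $\lambda/c_0\le\mu\le c_0$, then there is a model sequence in $\mathbb R^4$ with shift $\mu$, with spectrum in $[\lambda,K_0\lambda]\cup[1/K_0,1]$, and with factor at least $1-c\lambda/\sqrt\mu\ge1/2$.*

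PROOF. We construct a sequence whose coefficients have period two. Let $0<1-\gamma\le\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is a small absolute constant. Set

$$B=\frac{\gamma^2}{1+\varepsilon},\qquad\beta_0=2,\quad\beta_1=\frac B2,\qquad\alpha_0=\frac8B,\quad\alpha_1=1,$$

and extend the coefficients periodically. A parameter $\chi\in[1,3]$ will be chosen below.

*Two planar sequences.* For $\zeta=\pm\gamma$, with corresponding signs throughout, put

$$G_{01}=\mp\varepsilon B\Big(\frac\chi2+\frac{2(\chi-1)}\zeta\Big),\qquad G_{00}=\frac{|\zeta-B|-G_{01}}2,\qquad G_{11}=|\zeta-B|(1+\varepsilon\chi)-\frac{2\zeta G_{01}}B.$$

For $\zeta=\gamma$ we have $G_{01}<0$, $G_{00}>|G_{01}|/2$ and $G_{11}>2|G_{01}|$, and all three numbers are $O(\varepsilon)$. For $\zeta=-\gamma$ we have $(G_{00},G_{01},G_{11})=(1,0,2)+O(\varepsilon)$. So in both cases there is a basis $g_0,g_1$ of $\mathbb R^2$ with $g_i^Tg_j=G_{ij}$. Define

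$$d_0=-\frac{\zeta g_0+\beta_1g_1}{\zeta-B},\qquad d_1=-\frac{\zeta(2g_0+g_1)}{\zeta-B},\qquad g_{k+2}=\zeta g_k,\qquad d_{k+2}=\zeta d_k.$$

Substitution shows that $d_{k+1}=-g_{k+1}+\beta_kd_k$ and

$$g_1^Td_0=\mp\frac B2(1+\varepsilon\chi),\qquad g_2^Td_1=\mp\gamma^2.\tag{4.1}$$

The vectors $d_0,d_1$ are independent. So the equations $\alpha_kA_\pm d_k=g_{k+1}-g_k$, $k=0,1$, define a matrix $A_\pm$, and they then hold for all $k$. We compute

$$d_1^TA_\pm d_0=\frac{\zeta G_{01}}4\mp\frac{\varepsilon B\zeta\chi}8,\qquad d_0^TA_\pm d_1=\frac{\zeta G_{01}}2\pm\frac{\varepsilon B(\chi-1)}2.$$

These are equal by the choice of $G_{01}$. Hence $A_\pm$ is symmetric.

*The sequence in $\mathbb R^4$.* From now on, $g_k$ and $d_k$ denote the direct sums of the two planar sequences, and $A=A_+\oplus A_-$. By (4.1), $g_{k+1}^Td_k=0$ for all $k$. Furthermore,

$$g_1^Tg_0=-\frac{4\varepsilon B(\chi-1)}\gamma,\qquad g_2^Tg_1=-\gamma\varepsilon B\chi,\qquad\|d_1\|^2-\|g_1\|^2=4\|d_0\|^2.$$

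By (2.6) and periodicity, the second equation of (2.1) holds with a constant shift $\hat\mu$ if (2.3) holds with that shift for $k=0,1$. These two conditions read

$$\hat\mu=\frac{\gamma\varepsilon B\chi}{4\|d_0\|^2},\qquad\frac{2(\chi-1)}{(1+\varepsilon)\chi}=1-\frac{\|g_0\|^2}{\|d_0\|^2}.$$

The right side of the second equation is continuous in $\chi$. It lies in $(0,1)$, because $\gamma^2(\|d_0\|^2-\|g_0\|^2)=\beta_1^2\|d_1\|^2>0$. The left side is $0$ at $\chi=1$ and exceeds $1$ at $\chi=3$. So a solution $\chi$ exists, and the first equation defines $\hat\mu$.

We have $\gamma-B\asymp\varepsilon$ and

$$(\gamma^2-B^2)\|d_0\|^2=\gamma^2\|g_0\|^2+\beta_1^2\|g_1\|^2=\tfrac32+O(\varepsilon).$$

Hence $\hat\mu\asymp\varepsilon^2$.

*The spectrum.* Let $\nu$ be an eigenvalue of $A_\pm$. The components of $(g_k,d_k)$ along a corresponding eigenvector are not both zero, and they are propagated by the matrices

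$$\begin{pmatrix}1&\alpha_k\nu\\-1&\beta_k-\alpha_k\nu\end{pmatrix}.$$

The product of two consecutive such matrices has determinant $B$ and eigenvalue $\zeta$. Equating its trace to $\zeta+B/\zeta$ gives

$$\frac8B\nu^2-\Big(7+\frac8B\Big)\nu+(1-\zeta)\Big(1-\frac B\zeta\Big)=0.$$

For $\zeta=-\gamma$, the roots are $(15\pm\sqrt{97})/16+O(\varepsilon)$. For $\zeta=\gamma$, they are $15/8+O(\varepsilon)$ and a number $\nu_1\asymp(1-\gamma)\varepsilon$. So $A$ is positive definite with spectrum in $\{\nu_1\}\cup[1/4,2]$. The points $x_k=A^{-1}g_k$ form a model sequence with factor $\sqrt\gamma$.

*Scaling.* Choose absolute constants $0<c_1\le c_2$ such that $\hat\mu/\varepsilon^2$ and $\nu_1/((1-\gamma)\varepsilon)$ lie in $[c_1,c_2]$. Given $\lambda$ and $\mu$, take

$$\varepsilon=\sqrt{2\mu/c_1},\qquad1-\gamma=\frac{2c_2\lambda}{c_1^2\varepsilon}.$$

These values are admissible if $c_0$ is small. Multiply $A$, $g_k$, $d_k$ and $\hat\mu$ by $\mu/\hat\mu\in[c_1/(2c_2),1/2]$. The iterates are unchanged and the shift becomes $\mu$. The spectrum is as required with $K_0=8(c_2/c_1)^2$, and $\sqrt\gamma\ge\gamma\ge1-c\lambda/\sqrt\mu$. □

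**THEOREM 4.5.** *There are absolute constants $\kappa_0$ and $K_0$ such that the following hold for $r=0$, $C>0$, $\kappa\ge\kappa_0$ and $K\ge K_0$.*

*(i) With $\Phi=\min\{\kappa,\ L/C+\sqrt{LC}/\lambda\}$, we have $\mathcal N\ge\mathcal N_K\ge\Phi/c$ and $\mathcal N_K\le c_K\Phi$. For fixed $K$, the least order of $\mathcal N_K$ is therefore $\kappa^{2/3}$, attained at $C=\lambda\kappa^{1/3}$.*

*(ii) If $\sqrt{\lambda L}\le C\le L$, then $\mathcal N\asymp\sqrt{LC}/\lambda$. In particular, $\mathcal N\asymp\kappa^{3/4}$ for $C=\sqrt{\lambda L}$.*

*(iii) If $C/\lambda\to\infty$ and $C=o(\lambda\kappa^{1/10})$, then $\mathcal N=(1+o(1))L/(2C)$.*

PROOF. Let $L=1$ and $\mu=C$. By Lemma 4.1, each of the three examples gives a run satisfying A1 and A2. We use the inequality $1/\ln\frac{1+m}{1-m}\ge\frac{1-m}{2m}$, and take $\kappa_0$ large enough for the lemmas to apply in the following ranges.

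- If $\mu\le\lambda^{2/3}$, Lemma 4.2 gives $\mathcal N_K\ge\dfrac{1-2\lambda-\mu}{2(2\lambda+\mu)}$.
- If $\lambda^{2/3}\le\mu\le c_0$, Lemma 4.4 gives $\mathcal N_K\ge\dfrac{\sqrt\mu}{c\lambda}$.
- If $\mu\ge c_0$, Lemma 4.3 gives $\mathcal N_K\ge\dfrac{\mu(1-\lambda)}{2\lambda(1+\mu)}$.

In each case $\mathcal N_K\ge\Phi/c$. The first case also gives the lower bound in (iii). All the upper bounds follow from Theorem 3.2. □

For comparison, we verify that a vanishing shift gives no improvement in order over steepest descent.

**PROPOSITION 4.6.** *If $r>0$ or $C=0$, and $\kappa\ge384$, then $\mathcal N\asymp\kappa$.*

PROOF. The upper bound is in Theorem 3.2. For the lower bound, start from a small multiple of the pair $(x_0,d_0)$ of Lemma 4.2 with $\mu=0$. Use the shifts $\mu_0=0$ and $\mu_k=C\|g_k\|^r$ for $k\ge1$. By (2.4), $E_k$ decreases geometrically, so we can ensure that $\sum\mu_k/\lambda\le1/6$.

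With $\ell_k$ and $\tilde\ell_k$ as in (2.11), put

$$J_k=\frac{\lambda(E_k-b_k\ell_k)}{b_k^2},\qquad Z_k=\frac{\sqrt{\lambda E_k}}{b_k}.$$

For the linear CG method $J_k=0$, an identity that goes back to [8]. In general, $|J_k-Z_k^2|\le Z_k$ and $\Delta_k/E_k\le Z_k^{-2}$. Since $m\le2\lambda$,

$$Z_1^2=\frac\lambda{m(1-\varrho^2)}\ge\frac1{16\lambda},\qquad J_1\ge\frac1{32\lambda}\ge12.$$

Suppose that $J_k\ge6$. Then $Z_k\ge2$, so $\Delta_k/E_k\le3/(2J_k)$ and $x_{k+1}\ne0$. By (2.2) and (2.11), the convex function $\phi(p)=\lambda(E_{k+1}p^2-\tilde\ell_kp)$ satisfies

$$\phi(1/b_k)=J_k,\qquad\phi(\sigma_{k+1}/b_{k+1})=J_{k+1}.$$

In the variable $Z=p\sqrt{\lambda E_{k+1}}$ it has the form $Z^2-aZ$ with $|a|\le1$. At $p=1/b_k$ we therefore have $Z\ge2$ and $0\le p\phi'(p)\le3\phi(p)$. By (2.5), $\sigma_{k+1}/b_{k+1}\ge(1-\mu_k/\lambda)/b_k$. Convexity now gives

$$J_{k+1}\ge(1-3\mu_k/\lambda)J_k.$$

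By induction, $J_k\ge J_1/2\ge6$ for all $k\ge1$. Hence $E_{k+1}\ge(1-96\lambda)E_k$, and Lemma 4.1 completes the proof. □

## 5. Conclusions

The shift in the extended secant equation was introduced to secure global convergence. Under asymptotically exact line searches it also determines the worst–case local rate of the unrestarted method, while the bounds proved here do not depend on $\xi$ or $t_k$. A shift that vanishes at the solution leaves the steepest descent order $\kappa$. The constant shift $\sqrt{\lambda L}$ gives the exact order $\kappa^{3/4}$. The constant shift $\lambda\kappa^{1/3}$ gives the exact order $\kappa^{2/3}$ for spectra clustered at both ends. No constant shift gives a worst case of smaller order than $\kappa^{2/3}$.

For unrestricted spectra, our bounds do not match when $C/\lambda$ lies between $\kappa^{1/10}$ and $\kappa^{1/2}$. The best exponent over all constant shifts is therefore only shown to lie in $[2/3,3/4]$. The rate under a Wolfe line search with fixed tolerances also remains open, and no claim is made here about typical numerical performance.
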